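# Adiabatic tracking without reversibility: a worst-case four-thirds law for regular samplers and smooth schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Morales, An and Kristjuhan showed that a reversible Markov chain tracks a Gibbs path in a number of steps linear in its relaxation time $\tau$. We determine what remains of this result without reversibility. Consider Gibbs-preserving kernels for $\beta\in[0,1]$, with bounded energy range and with transition probabilities whose logarithms have bounded $\beta$-derivative. For large $\tau$, for $T\ge\tau$ steps, and for the best schedule with second derivative bounded by $K\ge1$, the worst-case total-variation tracking error is
$$\Theta\big(\tau/T+\min\{1/K,\ \tau^4/T^3\}\big).$$
An accuracy $\epsilon$ below a constant multiple of $1/K$ therefore costs $\Theta(\tau/\epsilon+\tau^{4/3}/\epsilon^{1/3})$ steps. For this class, the upper bound improves on the quadratic dependence of earlier adiabatic theorems. The lower bound comes from a sampler made of two heat-bath updates and a fixed permutation. It mixes in $\tau$ steps at every fixed temperature, but is confined by the cooling itself. Schedules that pause $O(1/\epsilon)$ times restore the linear cost. For linear cooling, with $\tau$ the mixing time, the sharp exponent rises to $3/2$ for kernels that are only Lipschitz in Hellinger distance, and to $2$ for kernels that are only Lipschitz in total variation.

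## I. Introduction

Simulated annealing runs a Markov chain while lowering its temperature. A basic question is how slowly the temperature must move for the law of the chain to stay near the current Gibbs distribution.

Costa, Morales, An and Kristjuhan [1] study this question for reversible kernels. Along a fixed smooth schedule with $T$ steps, their tracking theorem gives an error of order $\tau/T$, where $\tau$ is the inverse spectral gap. The proof contracts the error at every step, and it needs no information about how the kernel depends on temperature. The authors identify reversibility as the hypothesis behind this contraction. They also note that a comparison with older bounds has to account for the regularity of the kernel path.

Many useful samplers are not reversible. Systematic scans are one example. Lifted chains are another, and they can relax quadratically faster than their reversible counterparts [2, 3], which is the gain sought from quantum walks in [1]. Such a chain need not contract at all in one step. It relaxes over $\tau$ steps, and during those steps the temperature moves. General adiabatic theorems allow for this at a cost quadratic in the mixing time [4–7]. One might hope that on a Gibbs path the linear law survives, with the inverse gap replaced by the relaxation time.

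We show that, when the kernels depend on temperature in the way heat-bath updates do, the worst-case exponent for smooth schedules is $4/3$. A non-reversible chain can respond to the cooling rate, and this response can switch off its mixing mechanism. The response is necessarily noisy, however, and the noise restores a smaller damping rate that we determine up to constants.

Sections II and III describe the results and earlier work. Part A gives the setting and the upper bounds (Sections IV and V). Part B gives the construction, the matching lower bound, and the results under weaker regularity (Sections VI–VIII). Section IX concludes, and the appendices contain the proofs.

## II. Main findings

Call a sampler *regular* if its energy range and the derivatives $\partial_\beta\log W_\beta(y|x)$ are bounded by a constant $\Lambda$. Our first result is a tracking theorem for regular samplers in which the damping rate depends on the step size $h$ in $\beta$:
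$$\Gamma=\frac{1}{32\,\tau\,(1+2\mathcal I h^2\tau^3)}-\frac{\Lambda h}{2}.$$
Here $\mathcal I\le\Lambda^2$ is the Fisher information of one transition. When $\Gamma>0$, the tracking error is at most $Vh/\Gamma$, where $V$ bounds the standard deviation of the energy (Theorem 2). The new feature, compared with the reversible rate of [1], is the term $\mathcal I h^2\tau^3$.

Our main result is that this term cannot be removed (Theorem 7). For fixed $\Lambda\ge2$, large $\tau$, $T\ge\tau$ and $K\ge1$,
$$\sup_{\text{regular samplers}}\ \inf_{|\ddot\beta|\le K}\ \max_t\|p_t-\pi_t\|_{\rm TV}\ \asymp\ \frac{\tau}{T}+\min\Big\{\frac1K,\frac{\tau^4}{T^3}\Big\}.$$
The schedule may depend on the sampler and need not be monotone. Linear cooling can also fail at the final time for as long as $T\le c\tau^{4/3}$ (Corollary 8). If $\Lambda=O(\log\tau)$ is allowed, one sampler gives the lower bounds for all $T$ and $K$ at once (Corollary 9).

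The exponent depends on the regularity of the kernel path. The table gives the worst-case number of linear cooling steps, at small fixed accuracy, for bounded energy range and mixing time at most $\tau$.

| Assumption on the kernels | Steps | Reference |
|---|---|---|
| Reversible | $\Theta(\tau)$ | [1] and Eq. (B4) |
| $\log W_\beta$ Lipschitz | $\Theta(\tau^{4/3})$ | Corollaries 3 and 8 |
| Lipschitz in Hellinger distance | $\Theta(\tau^{3/2})$ | Theorem 10 |
| Lipschitz in total variation | $\Theta(\tau^{2})$ | Theorem 10 |

## III. Related Work

### 1. Adiabatic and tracking theorems

Kovchegov [4] proved a terminal bound $O(t_{\rm mix}^2/\epsilon)$ for the linear interpolation of two kernels, and Bradford and Kovchegov [5] showed that it is tight. For tracking along the whole path, Bradford, Kovchegov and Nguyen [6] obtained $O(t_{\rm mix}^4/\epsilon^3)$. Bradford [7] improved this to $O(t_{\rm mix}^2/\epsilon)$, with a prefactor depending on the number of states. In the example showing tightness, the stationary law runs between two point masses, so it is not a Gibbs path of bounded energy.

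Saloff-Coste and Zúñiga [8] control inhomogeneous chains through one-step singular values. This does not require reversibility, but it gives no damping when one step fails to contract. Avron et al. [9] derive adiabatic expansions for a fixed family of generators in the slow limit. Recent work of He et al. [10] bounds the cost of annealing by an action built from effective resistances. We are not aware of an earlier subquadratic bound for general regular samplers, or of a superlinear lower bound for them.

### 2. Non-reversible samplers

Our relaxation time is the discrete analogue of the one used by Eberle and Lörler [11] for lifts. Annealing with kinetic Langevin dynamics is analysed in [12]. Boczkowski, Peres and Sousi [13] showed that mixing times of directed walks can be sensitive to bounded changes of the holding probabilities. The effect studied here is different, because every fixed kernel on our paths mixes quickly.

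### 3. Origins of the techniques

The error recursion and the changing weighted norms come from [1]. The one-step dissipation used below is the Dirichlet form of Fill's multiplicative reversibilization [14]. Comparison with a frozen system is classical [15], and it gives the upper bounds of Theorem 10. Paying for a perturbation with dissipated energy, as in Lemma 1, resembles Haraux's argument in stabilization theory [16]. Lemma 4 is the standard warm-start argument. Our construction borrows two ideas from physics: the spin echo [17] and the guiding centre of a charge in a magnetic field [18].

# Part A: Upper bounds

## IV. Preliminaries and Technical Setup

Let $\Omega$ be finite, let $E:\Omega\to\mathbb R$, and let $\pi_\beta\propto e^{-\beta E}$ for $\beta\in[0,1]$. A different final temperature amounts to rescaling $E$. A *sampler* is a $C^1$ family of column-stochastic matrices $W_\beta$, with entries $W_\beta(y|x)$, such that $W_\beta\pi_\beta=\pi_\beta$. Detailed balance is not assumed.

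Let $\mathcal H_0$ be the space of vectors whose entries sum to zero, and put $\|u\|_\beta^2=\sum_xu(x)^2/\pi_\beta(x)$. Each $W_\beta$ is nonexpansive in this norm. As in [1],
$$\|u\|_{\rm TV}\le\tfrac12\|u\|_\beta,\qquad \|\partial_\beta\pi_\beta\|_\beta=\sqrt{\operatorname{Var}_{\pi_\beta}E}\le V,$$
where $V$ denotes the maximum of this standard deviation over $\beta$.

**Definition (Relaxation and mixing times).** Let $\tau$ be a positive integer. A sampler has *relaxation time at most $\tau$* if $\|W_\beta^\tau u\|_\beta\le\frac12\|u\|_\beta$ for all $\beta$ and $u\in\mathcal H_0$. It has *mixing time at most $\tau$* if $\|W_\beta^\tau(\cdot|x)-W_\beta^\tau(\cdot|x')\|_{\rm TV}\le\frac1{16}$ for all $\beta,x,x'$.

The second property implies the first. To see this, let $P_\beta=W_\beta^\top$ act on functions. The map $f\mapsto P_\beta^\tau f-\pi_\beta(f)$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi_\beta)$. By interpolation its norm on $L^2(\pi_\beta)$ is at most $1/2$, which is the dual form of the first property. For reversible kernels with absolute gap at least $\delta$, the relaxation time is at most $\lceil1/\delta\rceil$.

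**Definition (Regular sampler).** A sampler is *$\Lambda$-regular* if
$$\max E-\min E\le\Lambda,\qquad|\partial_\beta W_\beta(y|x)|\le\Lambda\,W_\beta(y|x)\quad\text{for all }\beta,x,y.$$

In that case $\pi_\beta(x)$ and $W_\beta(y|x)$ change by a factor of at most $e^{\Lambda|\beta-\beta'|}$ between $\beta$ and $\beta'$. For energy range $\Lambda$, this class contains heat-bath updates, lazy Metropolis updates with symmetric proposals, and fixed energy-preserving permutations. A composition of $k$ such moves is $k\Lambda$-regular.

We also use
$$\mathcal I=\max_{\beta,x}\sum_{y:\,W_\beta(y|x)>0}\frac{(\partial_\beta W_\beta(y|x))^2}{W_\beta(y|x)}.$$
A $\Lambda$-regular sampler has $\mathcal I\le\Lambda^2$ and $V\le\Lambda/2$. The number $\frac12\sqrt{\mathcal I}$ also appears in the quantum part of [1], as the largest speed of the Szegedy preparation unitary on its preparation subspace.

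A *schedule* is a function $\beta:[0,1]\to[0,1]$ with $\beta(0)=0$ and $\beta(1)=1$. It is *$K$-smooth* if it is $C^2$ and $|\ddot\beta|\le K$. For a run of $T$ steps put $\beta_t=\beta(t/T)$, and write $W_t,P_t,\pi_t,\|\cdot\|_t,\operatorname{Var}_t$ for the objects at $\beta_t$. The evolution and its errors are
$$p_0=\pi_0,\qquad p_t=W_tp_{t-1},\qquad\epsilon_t=\|p_t-\pi_t\|_{\rm TV},\qquad\epsilon_{\max}=\max_{t\le T}\epsilon_t .$$
Since $p_t-\pi_t=W_t(p_{t-1}-\pi_t)$,
$$p_t-\pi_t=\sum_{j=1}^tW_t\cdots W_j\,(\pi_{j-1}-\pi_j).\tag{1}$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## V. A Tracking Theorem without Reversibility

Let $h=\max_t|\beta_t-\beta_{t-1}|$. The one-step contraction of [1] is replaced by a contraction over a window of $\tau$ steps.

**Lemma 1 (Contraction over a moving window).** Suppose that a $\Lambda$-regular sampler has relaxation time at most $\tau$, and that $\Lambda h\tau\le1/16$. Then for every $f$ and $0\le a\le T-\tau$,
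$$\operatorname{Var}_a(P_{a+1}\cdots P_{a+\tau}f)\le e^{\Lambda h\tau}(1-\kappa)\operatorname{Var}_{a+\tau}f,\qquad\kappa=\frac1{16(1+2\mathcal Ih^2\tau^3)}.$$

The moving product need not be close to a frozen power. The proof shows that if the two act very differently on $f$, then the moving product has dissipated a definite part of the variance of $f$.

**Theorem 2 (Tracking with speed-dependent damping).** Suppose that a $\Lambda$-regular sampler has relaxation time at most $\tau$. For any schedule such that
$$\Gamma:=\frac1{32\tau(1+2\mathcal Ih^2\tau^3)}-\frac{\Lambda h}2>0,$$
we have $\|p_t-\pi_t\|_t\le2Vh/\Gamma$ for every $t$. In particular, $\epsilon_{\max}\le Vh/\Gamma$.

**Corollary 3 (Linear cooling).** For the same samplers, the schedule $\beta(s)=s$ satisfies, for every $T$,
$$\epsilon_{\max}\le32\Lambda\Big(\frac\tau T+\frac{2\mathcal I\tau^4}{T^3}\Big).$$

The second term can be avoided by stopping the schedule at regular intervals, at the price of a large second derivative.

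**Lemma 4 (Schedules with pauses).** Suppose that a sampler has energy range at most $\Lambda$ and relaxation time at most $\tau$. For every positive integer $m\ge2\Lambda$ there is a $24m$-smooth schedule, depending only on $m$, such that $\epsilon_{\max}\le2V/m$ whenever $T\ge2m\tau$.

These four statements are proved in Appendix A.

# Part B: Lower bounds

## VI. A Sampler Confined by Cooling

The construction is a walker in the plane that moves one unit along its heading once per clock cycle. At a fixed temperature the heading is almost constant, so the walker soon leaves a disc and is resampled. During cooling the heading turns by an angle of order one per cycle, so the walker goes in circles.

Fix integers $R\ge24$, $\ell\ge5$ and $M\ge1$, and put $n=2\ell$. Positions lie on the periodic grid
$$\mathbb G=\ell^{-1}\mathbb Z[\mathrm i]\,/\,4R\,\mathbb Z[\mathrm i],$$
and $|r|$ is the distance from $r$ to $0$ on this torus. For $\zeta\in\mathbb C$, let $[\zeta]$ be a fixed choice of nearest point of $\ell^{-1}\mathbb Z[\mathrm i]$, so that $|[\zeta]-\zeta|\le1/\ell$. For $z\in\mathbb Z_M$, the *heading* is $\omega(z)=e^{2\pi\mathrm iz/M}$.

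The *track* is $\mathcal A=\{0,\dots,n-1\}\times\mathbb Z_M\times\mathbb G$. Its elements are written $(k,z,r)$, and $k$ is the clock. The *reservoir* $\mathcal B$ is a disjoint set of the same size. The *exit set* is $S=\{(0,z,r):|r|>R\}$. Finally we add one spin $b$ and set
$$\Omega=\{0,1\}\times(\mathcal A\sqcup\mathcal B),\qquad E(b,x)=b+\mathbf 1[x\in\mathcal B].$$
Put $q(\beta)=1/(1+e^\beta)$. Under $\pi_\beta$, the spin equals $1$ with probability $q(\beta)$. Independently, $x$ is uniform on $\mathcal B$ with probability $q(\beta)$, and uniform on $\mathcal A$ otherwise.

One step of the *echo sampler* consists of three moves.

1. Resample $b$ from its Gibbs distribution.
2. If $x=(k,z,r)\in\mathcal A$, replace $z$ by $z+b$ when $k<\ell$, and by $z-b$ when $k\ge\ell$. Then increase $k$ by one modulo $n$. If the new clock value is $0$, replace $r$ by $r+[\omega(z)]$, using the new $z$. We call this displacement a *kick*.
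3. If now $x\in S\cup\mathcal B$, resample $x$ from its Gibbs distribution conditioned on $S\cup\mathcal B$.

Moves 1 and 3 are heat-bath updates. Move 2 is an energy-preserving permutation that does not depend on $\beta$. Hence $\pi_\beta$ is stationary. Each nonzero transition probability is a product of at most two conditional Gibbs probabilities, each with energy range $1$, so the sampler is $2$-regular.

Every cycle of a permutation is a product of two involutions of that cycle. The echo sampler is therefore a systematic scan through four reversible kernels.

**Lemma 5 (Fast mixing at every fixed temperature).** If $M^2\ge256R\ell$, the echo sampler has mixing time at most $C_0\ell$, where the integer $C_0$ depends only on $R$.

At a fixed temperature, the two halves of a cycle cancel on average. Under cooling at speed $1/T$ they leave a mean shift of $z$ of order $\ell^2/T$, against noise of order $\sqrt\ell$. With $M\asymp\ell^2/T$, the mean turn is of order one and its variance is of order $T^2/\ell^3$. The centre of the circular orbit should then need about $\ell^3/T^2$ cycles to move by a constant, while only about $T/\ell$ cycles are available. These two counts agree at $T\asymp\ell^{4/3}$. The next lemma is the rigorous form of this picture.

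**Lemma 6 (Confinement).** There are absolute constants $c_1\in(0,1]$ and $C_1$, independent of $R$, with the following property. Let $K\ge1$, $T\le\ell^2$ and $\ell^2/T\le M\le2\ell^2/T$. Let $t_j=t_0+jn$, $0\le j\le N$, be integers in $[0,T]$. Suppose that for $t_0\le sT\le t_N+2n$ the schedule, continued past $s=1$ if necessary, is $C^2$ and satisfies
$$0\le\beta\le\tfrac54,\qquad\tfrac12\le\dot\beta\le\tfrac32,\qquad|\ddot\beta|\le K.$$
Then the errors of the echo sampler obey
$$c_1\frac{Nn}T\le\epsilon_{t_0}+\epsilon_{t_N}+\frac{C_1}R\Big(\frac{T^2}{\ell^3}+\frac{K\ell}T\Big)\sum_{j=0}^{N-1}\epsilon_{t_j}.\tag{2}$$

Both lemmas are proved in Appendix B.

## VII. The Worst-Case Tracking Error

Define
$$F(\tau,T,K)=\min\Big\{1,\frac\tau T\Big\}+\min\Big\{\frac1K,\frac{\tau^4}{T^3}\Big\}.$$
Below, $\tau_0$ is a sufficiently large absolute constant.

**Theorem 7 (Four-thirds law).** Let $\Lambda\ge2$, $\tau\ge\tau_0$, $T\ge1$ and $K\ge1$.

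(a) There is a $K$-smooth schedule for which every $\Lambda$-regular sampler with relaxation time at most $\tau$ has $\epsilon_{\max}\le C_\Lambda F(\tau,T,K)$. The constant $C_\Lambda$ depends only on $\Lambda$.

(b) There is a $2$-regular sampler with mixing time at most $\tau$ for which every $K$-smooth schedule has $\epsilon_{\max}\ge cF(\tau,T,K)$.

Consequently, for fixed $\Lambda$ and $\epsilon<c/K$, the number of steps at which a $K$-smooth schedule can guarantee $\epsilon_{\max}\le\epsilon$ on this class is
$$T=\Theta\Big(\frac\tau\epsilon+\frac{\tau^{4/3}}{\epsilon^{1/3}}\Big).$$

For fixed $K$ there are thus three regimes. The worst-case error stays of order one until $T\asymp\tau^{4/3}$. It then falls as $T^{-3}$, and it joins the reversible law $\tau/T$ only at $T\asymp\tau^{3/2}$.

The lower bound covers the natural extension of the schedule proposed in [1]. Replacing the gap in that rule by the uniform rate $1/\tau$ gives $\dot\beta\propto(\operatorname{Var}_{\pi_\beta}E)^{-1/2}$. On our samplers this is $\dot\beta\propto\cosh(\beta/2)$, which is $K$-smooth for an absolute $K$.

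A general schedule can repair its final error by waiting at $\beta=1$. Linear cooling does not wait, and its failure lasts to the end.

**Corollary 8 (Terminal error).** If $\tau\ge\tau_0$ and $\tau\le T\le c\tau^{4/3}$, there is a $2$-regular sampler with mixing time at most $\tau$ for which linear cooling has $\epsilon_T\ge c$.

The samplers above depend on $T$ through $M$. This dependence can be removed at a logarithmic cost in regularity.

**Corollary 9 (One sampler for all run lengths).** For each $\tau\ge\tau_0$ there is a single $(2\log_2\tau)$-regular sampler, with relaxation time at most $\tau$, that satisfies the error bounds of Theorem 7(b) and Corollary 8 for all the stated $T$ and $K$.

The proofs are in Appendix B.3.

## VIII. Weaker Regularity

The bound on $\partial_\beta\log W_\beta$ is needed for the exponent $4/3$. Consider instead the following conditions, required for all $x,\beta,\beta'$:
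$$\big\|\sqrt{W_\beta(\cdot|x)}-\sqrt{W_{\beta'}(\cdot|x)}\big\|_2\le L|\beta-\beta'|,\tag{H}$$
$$\|W_\beta(\cdot|x)-W_{\beta'}(\cdot|x)\|_{\rm TV}\le L|\beta-\beta'|.\tag{TV}$$
Condition (H) says that the Szegedy preparation isometry of [1] is $L$-Lipschitz. Put $\gamma=3/2$ for (H) and $\gamma=2$ for (TV).

**Theorem 10 (Exponents $3/2$ and $2$).** Consider linear cooling and either of the two conditions.

(a) If a sampler satisfies the condition and has mixing time at most $\tau$, then $\epsilon_{\max}\le V\tau/T$ whenever $T\ge5L\tau^\gamma$.

(b) If $\tau\ge\tau_0$ and $T\le c\tau^\gamma$, there is a sampler with energies in $\{0,1\}$ and mixing time at most $\tau$ that satisfies the condition with $L=1$ and has $\epsilon_T\ge1/40$.

The proof is in Appendix C.

## IX. Conclusion

The linear tracking bound of [1] does not extend to non-reversible samplers, even when temperature enters only through heat-bath updates. For regular samplers it is replaced by a bound whose damping rate decreases with the cooling speed, and for bounded $\Lambda$ that bound is sharp. The loss can be avoided by pausing, but a schedule whose second derivative is much smaller than $1/\epsilon$ cannot avoid it in the worst case.

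Our lower bounds have limits. They use specially designed, non-lazy samplers, and the constants are large. We have not determined the optimal dependence on $\Lambda$, and Theorem 10 concerns linear cooling only. It remains open whether commonly used lifted or systematic-scan algorithms show a superlinear tracking time on a natural spin model.

## Appendix A: Proofs of the Upper Bounds

### 1. Proof of Lemma 1

Relabel the indices so that $a=0$. Put $f_\tau=f$, $f_{j-1}=P_jf_j$ and $v_j=\operatorname{Var}_jf_j$. By stationarity and the law of total variance,
$$D_j:=\sum_x\pi_j(x)\operatorname{Var}_{W_j(\cdot|x)}(f_j)=v_j-\operatorname{Var}_jf_{j-1}.$$
A variance is a minimum of mean squares. Hence $\operatorname{Var}_ig\le e^{\Lambda h|i-j|}\operatorname{Var}_jg$ for every $g$, and so
$$v_{j-1}\le e^{\Lambda h}(v_j-D_j).\tag{A1}$$
Multiply by $e^{\Lambda h(j-1)}$ and sum over $j$. This gives
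$$\sum_{j=1}^\tau D_j\le Y-v_0,\qquad Y:=e^{\Lambda h\tau}v_\tau.\tag{A2}$$
Note also that $\operatorname{Var}_0f\le Y$.

We next bound the effect of changing the kernel by the same quantities $D_j$. The support of $W_\beta(\cdot|x)$ does not depend on $\beta$. Integrating $\partial_\beta W_\beta$ and using Minkowski's inequality on this support,
$$\sum_y\frac{(W_j(y|x)-W_0(y|x))^2}{W_j(y|x)}\le e^{\Lambda h\tau}\,\mathcal I\,h^2\tau^2 .$$
The operator $P_j-P_0$ annihilates constants, so Cauchy–Schwarz yields
$$|(P_j-P_0)f_j(x)|^2\le e^{\Lambda h\tau}\,\mathcal Ih^2\tau^2\operatorname{Var}_{W_j(\cdot|x)}(f_j).$$
Average over $\pi_0\le e^{\Lambda h\tau}\pi_j$ and use $e^{1/8}\le2$:
$$\operatorname{Var}_0\big((P_j-P_0)f_j\big)\le2\mathcal Ih^2\tau^2D_j.\tag{A3}$$

Telescoping the sequence $P_0^jf_j$ gives
$$f_0=P_0^\tau f+\sum_{j=1}^\tau P_0^{j-1}(P_j-P_0)f_j .$$
The operator $P_0$ does not increase $\operatorname{Var}_0$. By duality, the relaxation assumption gives $\operatorname{Var}_0(P_0^\tau f)\le\frac14\operatorname{Var}_0f$. Put $\lambda^2=2\mathcal Ih^2\tau^3$. Then (A3), Cauchy–Schwarz in $j$ and (A2) imply
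$$\sqrt{v_0}\le\tfrac12\sqrt Y+\lambda\sqrt{Y-v_0}.$$
If $\sqrt{v_0}\le\frac34\sqrt Y$, then $Y-v_0\ge\frac7{16}Y$. Otherwise $\lambda^2(Y-v_0)\ge Y/16$. In both cases $Y-v_0\ge\kappa Y$. ∎

### 2. Proof of Theorem 2 and Corollary 3

The condition $\Gamma>0$ implies $\Lambda h\tau<1/16$, and $\Gamma=\kappa/(2\tau)-\Lambda h/2$. Split a product of $m=t-j+1$ kernels into $\lfloor m/\tau\rfloor$ full windows and a remainder. Apply Lemma 1 to the windows and (A1) to the remaining steps:
$$\sqrt{\operatorname{Var}_{j-1}(P_j\cdots P_tf)}\le e^{\Lambda hm/2-\kappa\lfloor m/\tau\rfloor/2}\sqrt{\operatorname{Var}_tf}\le e^{1/32}e^{-\Gamma m}\sqrt{\operatorname{Var}_tf}.$$
For $u\in\mathcal H_0$ we have $\|u\|_t=\sup\{\sum_xf(x)u(x):\operatorname{Var}_tf\le1\}$. Therefore
$$\|W_t\cdots W_ju\|_t\le e^{1/32}e^{-\Gamma m}\|u\|_{j-1}.$$
Integrating $\partial_\beta\pi_\beta$ gives $\|\pi_{j-1}-\pi_j\|_{j-1}\le e^{\Lambda h/2}Vh\le e^{1/32}Vh$. Insert both bounds in (1). Since $\sum_{m\ge1}e^{-\Gamma m}\le1/\Gamma$ and $e^{1/16}\le2$, the theorem follows.

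For the corollary, let $h=1/T$ and $x=\tau/T+2\mathcal I\tau^4/T^3$, so that $\Gamma/h=1/(32x)-\Lambda/2$. If $32\Lambda x>1$ there is nothing to prove. Otherwise $\Gamma/h\ge1/(64x)$, and $\epsilon_{\max}\le64Vx\le32\Lambda x$. ∎

### 3. Proof of Lemma 4

Let $\sigma(s)=6y^5-15y^4+10y^3$ with $y=\min\{2s,1\}$. This function is nondecreasing and $C^2$, and $|\sigma''|\le24$. It equals $1$ on $[1/2,1]$, and its first two derivatives vanish at $0$. Define
$$\beta\Big(\frac{i+s}m\Big)=\frac{i+\sigma(s)}m,\qquad 0\le i<m,\quad s\in[0,1].$$
This schedule is $24m$-smooth. Each of its $m$ stairs ends in a plateau containing at least $\tau$ steps.

Put $e_t=\|p_t-\pi_t\|_t$ and $h_t=\beta_t-\beta_{t-1}$. Then
$$e_t\le\|p_{t-1}-\pi_t\|_t\le e^{\Lambda h_t/2}(e_{t-1}+Vh_t).$$
Suppose that a stair starts with error at most $2V/m$, as the first one does. Its increments sum to $1/m$, and $e^{\Lambda/(2m)}\le4/3$. So $\|p_{t-1}-\pi_t\|_t\le4V/m$ throughout the stair. The $\tau$ identical kernels on the plateau halve this bound, and the next stair again starts with error at most $2V/m$. Hence $\epsilon_t\le e_t/2\le2V/m$ for all $t$. ∎

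## Appendix B: Proofs of the Lower Bounds

### 1. Proof of Lemma 5

Fix $\beta$. Say that move 3 *fires* when it resamples $x$. We first show that, from any initial state, it fires within $t_*=(4R+1)n$ steps with probability at least $1/2$.

From the reservoir it fires at once. From the track, the clock returns to $0$ within $n$ steps. At that moment either move 3 fires or $|r|\le R$. In the second case, consider the spins of the next $4R$ cycles. The turning angles that they prescribe are independent and centred, with variance at most
$$(2\pi/M)^2\cdot n/4=2\pi^2\ell/M^2.$$
By Kolmogorov's inequality, the probability that some partial sum exceeds $\pi/4$ in absolute value is at most $128R\ell/M^2\le1/2$.

Outside this event, suppose that move 3 does not fire. Each of the $4R$ kicks then has a component of at least $\cos(\pi/4)-1/\ell>1/2$ along the initial heading. The trajectory, lifted to the plane, is displaced by more than $2R$. However, kicks have length at most $2$, and distinct lifts of the disc $|r|\le R$ are at least $2R$ apart. The lifted trajectory must therefore stay in one disc of radius $R$, which is a contradiction.

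Since $\pi_\beta(S)/\pi_\beta(\mathcal B)\le e/n$, each firing lands in $\mathcal B$ with probability at least $1-e/n$. It is then followed by another firing at the next step. For $n\ge10$ we have $(1-e/n)^n\ge e^{-4}$. So the chain is in $\mathcal B$ at time $t_*$ with probability at least $c_0=\frac12e^{-4(4R+1)}$.

All states with $x\in\mathcal B$ have the same transition law. Thus any two columns of $W_\beta^{t_*+1}$ are within total variation $1-c_0$. The maximal distance between columns is submultiplicative, so it falls below $1/16$ after $\lceil3/c_0\rceil$ such blocks. ∎

### 2. Proof of Lemma 6

Let $X_t\in\mathcal A\sqcup\mathcal B$ be the state without its spin. It is a Markov chain, because the spin is resampled first. The *free evolution* uses moves 1 and 2 only, and $\tilde{\mathbb E}$ denotes its expectation. No implied constant in this proof depends on $R$.

*Step 1: the turning angle.* Start a free cycle at time $t$ from $(0,z,r)$, with heading $\omega=\omega(z)$, and write $q_t=q(\beta_t)$. At time $t+n$ the heading and position are
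$$\omega'=\omega e^{\mathrm i(\alpha_t+\xi)},\qquad r'=r+[\omega'],\qquad\text{where}\quad\alpha_t=\frac{2\pi}M\sum_{j=1}^\ell(q_{t+j}-q_{t+\ell+j}).$$
The random angle $\xi$ satisfies
$$\tilde{\mathbb E}\xi=0,\qquad\tilde{\mathbb E}\xi^2\le2\pi^2\ell/M^2\le2\pi^2T^2/\ell^3.$$

On $[0,5/4]$ we have $-q'\in[1/6,1/4]$ and $|q''|\le1/4$. Each summand in $\alpha_t$ therefore lies in $(\ell/T)\cdot[1/12,3/8]$. It follows that $\alpha_t\in[\pi/12,3\pi/4]$, where $|1-e^{\mathrm i\alpha}|\ge1/4$.

The function $t\mapsto q(\beta(t/T))$ has second derivative at most $K/T^2$ in absolute value. Hence
$$|\alpha_{t+n}-\alpha_t|\le\frac{2\pi}M\,\ell^2n\,\frac K{T^2}\le\frac{4\pi K\ell}T .$$
Define $w_t=e^{\mathrm i\alpha_t}/(1-e^{\mathrm i\alpha_t})$. Then
$$(1+w_t)e^{\mathrm i\alpha_t}=w_t,\qquad|w_t|\le4,\qquad|w_{t+n}-w_t|\le64\pi K\ell/T.\tag{B1}$$

*Step 2: the guiding centre.* The centre of the orbit at time $t$ is $r+[w_t\omega]$. By the identity in (B1),
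$$r'+[w_{t+n}\omega']=r+[w_t\omega]+\zeta+\eta,$$
where $\zeta=w_t\omega(e^{\mathrm i\xi}-1)$ and $|\eta|\le|w_{t+n}-w_t|+3/\ell$. Since $T\le\ell^2$, we have $|\eta|\le CK\ell/T$. Since $\xi$ is centred,
$$|\tilde{\mathbb E}\zeta|\le2\,\tilde{\mathbb E}\xi^2,\qquad\tilde{\mathbb E}|\zeta|^2\le16\,\tilde{\mathbb E}\xi^2 .$$

Let $\varphi(r)=(1-4|r|^2/R^2)_+^3$. This is a $C^2$ function on the torus with values in $[0,1]$, and its first two derivatives are $O(1/R)$. Its average $\bar\varphi$ over $\mathbb G$ is bounded below by an absolute constant, because $\varphi\ge(3/4)^3$ for $|r|\le R/4$. On states with clock value $0$, put
$$G_t(0,z,r)=\varphi\big(r+[w_t\omega(z)]\big).$$
Taylor's formula, to second order in $\zeta$ and first order in $\eta$, gives for every such state $x$
$$\big|\tilde{\mathbb E}[G_{t+n}(X_{t+n})\mid X_t=x]-G_t(x)\big|\le\rho:=\frac CR\Big(\frac{T^2}{\ell^3}+\frac{K\ell}T\Big).\tag{B2}$$

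*Step 3: a test function on all states.* For $x=(k,z,r)\in\mathcal A$, let $t'=t$ if $k=0$, and $t'=t+n-k$ otherwise. Define
$$g_t(x)=\tilde{\mathbb E}[G_{t'}(X_{t'})\mid X_t=x],$$
and put $g_t=0$ on $\mathcal B$. Let
$$\Delta_t(x)=\tilde{\mathbb E}[g_{t+n}(X_{t+n})\mid X_t=x]-g_t(x).$$
On the track, the Markov property gives
$$\Delta_t(x)=\tilde{\mathbb E}[G_{t'+n}(X_{t'+n})-G_{t'}(X_{t'})\mid X_t=x].$$
On the reservoir $\Delta_t=0$. So (B2) implies $|\Delta_t|\le\rho$. For $t_0\le t\le t_{N-1}$, these expressions use the schedule only between times $t_0$ and $t_N+2n$.

For each fixed sequence of spins, the free evolution permutes $\mathcal A$ and maps clock slices onto clock slices. For each $z$, the function $G_t$ is a grid translate of $\varphi$. Therefore $g_t$ has average $\bar\varphi$ on $\mathcal A$, and $\Delta_t$ has average zero. Since $\pi_t$ is uniform on the track,
$$\pi_t(g_t)=(1-q_t)\bar\varphi,\qquad\pi_t(\Delta_t)=0.\tag{B3}$$

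*Step 4: move 3 does not affect the test function.* The function $G_t$ vanishes for $|r|\ge R/2+5$. Hence $g_t$ vanishes for $|r|\ge R/2+7$, and in particular for $|r|>R-4$.

Run $n$ steps from a state $x$ at time $t$. If $x\in\mathcal A$ and $|r|\le R-2$, there is one kick and move 3 never fires. If $x\in\mathcal B$ or $|r|>R-2$, both evolutions end in $\mathcal B$ or at a position with $|r|>R-4$. This is because a firing lands in $S\cup\mathcal B$, and at most one kick follows the start or the last firing. In every case, $g_{t+n}(X_{t+n})$ has the same conditional expectation under the true and free evolutions.

*Step 5: summation.* By Step 4 and (B3),
$$p_{t+n}(g_{t+n})-p_t(g_t)=p_t(\Delta_t)=(p_t-\pi_t)(\Delta_t)\le2\rho\,\epsilon_t .$$
Sum this over $t=t_0,\dots,t_{N-1}$. Since $0\le g_t\le1$, we have $|p_t(g_t)-\pi_t(g_t)|\le\epsilon_t$. Thus
$$\bar\varphi\,(q_{t_0}-q_{t_N})\le\epsilon_{t_0}+\epsilon_{t_N}+2\rho\sum_{j<N}\epsilon_{t_j}.$$
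Finally $q_{t_0}-q_{t_N}\ge Nn/(12T)$, which proves (2). ∎

### 3. Proof of Theorem 7 and Corollaries 8 and 9

*Theorem 7(a).* Corollary 3 gives an error $O_\Lambda(\tau/T+\tau^4/T^3)$.

Alternatively, let $m=\lfloor\min\{K/24,\,T/(2\tau)\}\rfloor$. If $m\ge2\Lambda$, Lemma 4 gives an error at most $\Lambda/m$. Otherwise we use the trivial bound $1$. In both cases the error is at most $3\Lambda/(m+1)=O_\Lambda(\tau/T+1/K)$.

Choosing the schedule with the better bound, and recalling that $\epsilon_{\max}\le1$, proves (a).

*Choice of constants.* Fix $R=\max\{24,\lceil4C_1/c_1\rceil\}$. Enlarge the constant of Lemma 5 so that $C_0\ge16/c_1$. Put $\ell=\lfloor\tau/C_0\rfloor$ and $c_2=1/(16\sqrt R)$.

For $T\le c_2\ell^{3/2}$, let $M(T)$ be a power of two in $[\ell^2/T,\,2\ell^2/T]$. Then $M(T)^2\ge256R\ell$. By Lemma 5, the echo sampler with $M=M(T)$ has mixing time at most $\tau$.

*A two-state bound.* Take two states with energies $0$ and $1$, and let
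$$W_\beta=(1-1/\ell)\,\mathrm{Id}+\ell^{-1}\pi_\beta\mathbf 1^\top.$$
This sampler is reversible and $1$-regular, with mixing time at most $3\ell$. It satisfies $p_t-p_{t-1}=(\pi_t-p_t)/(\ell-1)$. Summing over $t$ and using $q(0)-q(1)>1/5$, we find that every schedule has
$$\epsilon_{\max}\ge\frac1{5(1+2T/\ell)}\ge c\min\{1,\tau/T\}.\tag{B4}$$

*Theorem 7(b).* If $T<16Kn$, then $1/K\le32\ell/T$. If $T>c_2\ell^{3/2}$, then $\ell^4/T^3\le c_2^{-2}\ell/T$. In either case $F\le C\min\{1,\tau/T\}$, and (B4) suffices.

Now suppose that $16Kn\le T\le c_2\ell^{3/2}$. Take the echo sampler with $M=M(T)$ and any $K$-smooth schedule. By the mean value theorem, $\dot\beta=1$ at some point. Hence $\dot\beta\in[1/2,3/2]$ on some subinterval of $[0,1]$ of length $1/(2K)$.

Let $t_0$ be the first integer time in this subinterval, and put $N=\lfloor T/(2Kn)\rfloor-3$. The hypotheses of Lemma 6 hold, and $T/(4Kn)\le N\le T/(2Kn)$. Inequality (2) gives
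$$\frac{c_1}{4K}\le\epsilon_{\max}\Big[2+\frac{C_1}{4R}\Big(\frac{T^3}{K\ell^4}+1\Big)\Big].$$
Therefore $\epsilon_{\max}\ge c/(K+T^3/\ell^4)$, which is at least a constant times the second term of $F$. Choose this sampler or the two-state sampler, according to which term of $F$ is larger. This proves (b).

The stated step complexity follows by solving (a) and (b) for $T$.

*Corollary 8.* Let $\tau\le T\le\ell^{4/3}$. For large $\tau$ we have $T\le c_2\ell^{3/2}$, so we may use $M=M(T)$. Also $n/T\le2/C_0\le c_1/8$.

Continue $\beta(s)=s$ up to $s=5/4$. Apply Lemma 6 with $K=1$, $t_0=T\bmod n$ and $t_N=T$. Then $Nn/T\ge7/8$ and $N\le T/(2\ell)$. Kernels do not increase total variation, so (1) gives $\epsilon_{t_0}\le n/T$. Bounding the terms of the sum in (2) by $1$,
$$\frac{7c_1}8\le\frac{c_1}8+\epsilon_T+\frac{C_1}{2R}\Big(\frac{T^3}{\ell^4}+1\Big)\le\frac{3c_1}8+\epsilon_T .$$
Thus $\epsilon_T\ge c_1/2$.

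*Corollary 9.* Take the tensor product of the two-state sampler and the echo samplers for all powers of two $M\in[16\sqrt{R\ell},\,\ell]$, with the energies added. This includes every value $M(T)$ used above. There are at most $\log_2\tau$ factors, so the product is $(2\log_2\tau)$-regular.

Each factor preserves the orthogonal decomposition $\mathbb R\pi_\beta\oplus\mathcal H_0$. The norm of the $\tau$-th power of the product on its zero-sum subspace is therefore the largest of the corresponding norms of the factors. This is at most $1/2$.

Finally, the total-variation error of the product is at least that of any of its marginals. ∎

## Appendix C: Proof of Theorem 10

*Part (a).* Compare $\tau$ consecutive steps of the moving chain with $\tau$ steps of the chain frozen at the start of that window, from the same state. The temperatures differ by at most $\tau/T$. Put $d=L\tau/T$.

Under (TV), a stepwise coupling shows that the two path laws are within total variation $\tau d$. Under (H), their Bhattacharyya coefficient $B$ is at least $(1-d^2/2)^\tau\ge1-\tau d^2/2$. Their total-variation distance is then at most $\sqrt{2(1-B)}\le\sqrt\tau\,d$. In both cases the distance is at most $L\tau^\gamma/T\le1/5$.

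Each window therefore contracts total variation on $\mathcal H_0$ by a factor of at most $1/16+2/5<1/2$. Since $\|\pi_j-\pi_{j-1}\|_{\rm TV}\le V/(2T)$, Eq. (1) gives
$$\epsilon_t\le\frac V{2T}\sum_{m\ge1}2^{-\lfloor m/\tau\rfloor}\le\frac{V\tau}T .$$

*Part (b).* Let $\ell$ be the largest multiple of $16$ with $14\ell\le\tau$. Take $\Omega=\mathbb Z_\ell\times\{0,1\}$ and $E(x,b)=b$. Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/8]$ and to $1$ on $[3/16,15/16]$. Put
$$a_\beta(x)=\frac1\ell\,\chi\Big(\frac{x-T\beta}\ell\Big)^2,\qquad\nu_\beta(x,b)\propto a_\beta(x)\,\pi_\beta(x,b).$$
A step first increases $x$ by one. Then, with probability $a_\beta(x)$ at the new site, the state jumps to a sample from $\nu_\beta$. The first move preserves $\pi_\beta$, and the second is reversible with respect to it.

*Mixing.* Fix $\beta$. The set $J$ of sites with $a_\beta=1/\ell$ has at least $3\ell/4$ elements. For $x,x'\in J$, consider the event that during $\ell$ steps there is exactly one jump, from site $x$ to the state $(x',b')$. From any initial state, this event has probability at least $\pi_\beta(x',b')/(e\ell)$, and it displaces the walker by $x'-x$.

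Every residue modulo $\ell$ has at least $\ell/2$ representations of the form $x'-x$. So each column of $W_\beta^\ell$ dominates $\pi_\beta/(2e)$. As $(1-1/(2e))^{14}<1/16$, the mixing time is at most $14\ell$.

*Regularity.* Put $\mu=1+T/\ell$. Because $\sum_xa_\beta(x)\ge3/4$, differentiation gives
$$|\partial_\beta\sqrt{a_\beta}|\le C\mu/\sqrt\ell,\qquad|\partial_\beta a_\beta|\le C\mu/\ell,\qquad\|\partial_\beta\sqrt{\nu_\beta}\|_2\le C\mu .$$
The outcomes "no jump" and "jump to $y$" have probabilities $1-a_\beta$ and $a_\beta\nu_\beta(y)$, with $a_\beta\le1/\ell$. Their law therefore satisfies (H) with $L=C\mu/\sqrt\ell$, and (TV) with $L=C\mu/\ell$. Passing from the outcome to the next state increases neither distance. For large $\tau$ and $T\le c\tau^\gamma$, the relevant constant is at most $1$.

*Failure of tracking.* Under linear cooling $T\beta_t=t$. So at step $t$ the jump probability vanishes on the arc $\{t,\dots,t+\ell/8-1\}$. This arc moves with the walker, and no jump enters or leaves it. At time $T$ it still carries mass $1/8$, with an unbiased spin. Hence
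$$\epsilon_T\ge\tfrac18\big(\tfrac12-q(1)\big)>\tfrac1{40}.\qquad∎$$
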